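# Robust Worst Cases of Optimal Exponential Order for Divide-et-Impera Algorithms for Parity Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The McNaughton-Zielonka algorithm for parity games can be combined with memoization, SCC decomposition, and the removal of small dominions. Benerecetti, Dell'Erba, and Mogavero showed that it stays superpolynomial under these techniques. Once the first two are used together, however, their lower bound for games with $n$ positions is only $2^{\Omega(\sqrt n)}$. We raise it to $\Omega(3^{n/7})$.

We then determine the effect of the third technique. Suppose that dominions with at most $\ell$ positions are always removed before a recursive step, and let $q=\lfloor n/(\ell+1)\rfloor$. With $d$ priorities, the worst-case number of recursive steps is $\binom{q+d}{d}^{\Theta(1)}$, provided that $q\ge16$ and $16\le d\le n$. For fixed $d\ge5$, it lies between $\Omega(q^{d-4})$ and $O(q^d)$. For unrestricted $d$, with $\ell\to\infty$ and $\ell=o(n)$, it is $2^{(1\pm o(1))(n/\ell)\log_2\ell}$. The lower bounds count distinct subgames and charge nothing for finding dominions. In particular, the algorithm of Jurdziński, Paterson, and Zwick makes $n^{\Omega(\sqrt n)}$ distinct recursive calls in the worst case, even with memoization and SCC decomposition.

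## 1 Introduction

*Parity games* are played by two players, $0$ and $1$, who move a token forever along a finite directed graph whose positions carry integer *priorities*. The parity of the largest priority seen infinitely often names the winner. These games are positionally determined [6], and solving them is a basic task in $\mu$-calculus model checking, automata theory, and synthesis.

The *divide et impera* solvers descend from the *Recursive* algorithm of McNaughton [12] and Zielonka [15], which reduces a game to two smaller ones. Two refinements look for a *dominion*, a region in which one player can confine the play and win, before each recursive step. The *Dominion Decomposition* algorithm of Jurdziński, Paterson, and Zwick [11] searches exhaustively for dominions with $O(\sqrt n)$ positions and runs in time $n^{O(\sqrt n)}$. Schewe's *Big Step* algorithm [14] searches by means of progress measures [10] with bounded entries and runs in time $n^{d/3+O(1)}$ for a fixed number $d$ of priorities. One can also split every subgame into strongly connected components (SCCs) [8] and memoize the subgames already solved.

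Friedmann [7] proved the first exponential lower bound for the Recursive algorithm. Gazda and Willemse [9] improved it to $\Omega(2^{n/3})$, with or without SCC decomposition. Neither work considers memoization. The closest work to ours is that of Benerecetti, Dell'Erba, and Mogavero [1], with journal version [2]. They force $\Omega(2^{n/6})$ distinct calls under memoization and $\Omega(2^{\sqrt{n/3}})$ when SCC decomposition is added. The loss comes from the quadratically many positions that keep their subgames connected. For dominion decomposition they obtain time $2^{\Omega(\sqrt n)}$, by an argument that charges for the dominion search. The Two Counters games of van Dijk [5] defeat many attractor-based solvers, but they too have quadratic size and give $2^{\Omega(\sqrt n)}$.

These results leave open whether memoization and SCC decomposition together make the algorithm subexponential, and how much the removal of small dominions can shrink the recursion. We answer the first question negatively. We answer the second up to a constant factor in the exponent, and more precisely in the two regimes stated in the abstract (Theorems 6.1, 7.1, and 7.2). The lower bounds in terms of $n$ compare as follows.

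| Techniques | Earlier bound | This paper |
|---|---|---|
| none | $\Omega(2^{n/3})$ calls [9] | $\Omega(4^{n/5})$ calls |
| memoization | $\Omega(2^{n/6})$ distinct calls [1] | $\Omega(3^{n/6})$ distinct calls |
| memoization, SCCs | $\Omega(2^{\sqrt{n/3}})$ distinct calls [1] | $\Omega(3^{n/7})$ distinct calls |
| memoization, SCCs, dominions of size $O(\sqrt n)$ | $2^{\Omega(\sqrt n)}$ time [1] | $n^{\Omega(\sqrt n)}$ distinct calls |

In each row the new exponent has optimal order. We do not determine the optimal bases in the first three rows. All our games have $O(n)$ moves.

Two ingredients are inherited. Cycles that become dominions when a higher position is removed drive the constructions of [1, 7, 9]. Telling subgames apart by a position that survives a left call but not a right call is the idea behind [1]. What we add is a hub that survives all the relevant calls and keeps the subgames connected at linear cost, together with two gadgets that branch many times. In the first, many priorities share one large dominion. In the second, one priority releases many large dominions in turn.

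Parity games can be solved in quasi-polynomial time [3], also by a variant of the Recursive algorithm whose calls solve their subgames only partially [13]. Recent preprints give polynomial algorithms of very high degree; see [4] and the references there. Those methods lie outside the class studied here, in which every call solves its subgame exactly.

## 2 Parity Games

A *parity game* $G$ consists of a finite set of positions, each owned by a player $\wp\in\{0,1\}$, a move relation giving each position at least one successor, and a priority function $\mathrm{pr}$ with values in $\mathbb N$. We write $\bar\wp=1-\wp$. A *subgame* is induced by a set of positions each of which has a successor in the set, and we identify it with that set. All cycles are simple. A cycle is *won by* $\wp$ if its largest priority has parity $\wp$. Logarithms are binary, and $[a,b]$ is an interval of integers.

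A $\wp$-*strategy* selects one move at each position of $\wp$. A move is *compatible* with the strategy if it is selected or starts at a position of $\bar\wp$. A non-empty set $D$ is a $\wp$-*dominion* if there is a $\wp$-strategy, called a *witness*, such that no compatible move leaves $D$ and every compatible cycle in $D$ is won by $\wp$. The *winning region* $\mathrm{Wn}^\wp(G)$ is the union of all $\wp$-dominions. The two winning regions partition $G$, and each is empty or a dominion [6, 15].

The set $\mathrm{pre}^\wp(V)$ contains the positions of $\wp$ with some move into $V$ and the positions of $\bar\wp$ with all moves into $V$. The *attractor* $\mathrm{atr}^\wp(V)$ is the least superset $U$ of $V$ with $\mathrm{pre}^\wp(U)\subseteq U$.

Let $D$ be a $\wp$-dominion with a given witness. A *progress measure* [10] assigns to each $v\in D$ a finitely supported vector $m(v)$ of natural numbers, indexed by the natural numbers of parity $\bar\wp$. Every compatible move $(v,w)$ in $D$ must satisfy $m(v)\ge_{\mathrm{pr}(v)}m(w)$, strictly if $\mathrm{pr}(v)$ has parity $\bar\wp$. Here $\ge_p$ compares the entries of index at least $p$ lexicographically, highest index first.

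A dominion is $\ell$-*bounded* if it has at most $\ell$ positions, or if some witness admits a progress measure with all entries at most $\ell$. This covers the dominions returned by both kinds of search in [11, 14], when run with threshold $\ell$.

## 3 The Recursive Algorithm

The Recursive algorithm returns at once on the empty game. It *expands* a non-empty game $G$ as follows.

1. Let $p$ be the largest priority of $G$ and $\wp=p\bmod2$. Solve the *left subgame* $G_{\mathsf L}=G\setminus\mathrm{atr}^\wp(\mathrm{pr}^{-1}(p))$, and let $W=\mathrm{Wn}^{\bar\wp}(G_{\mathsf L})$.
2. If $\mathrm{pre}^{\bar\wp}(W)\subseteq W$ in $G$, then $\bar\wp$ wins $W$ and $\wp$ wins the rest.
3. Otherwise, solve the *right subgame* $G_{\mathsf R}=G\setminus\mathrm{atr}^{\bar\wp}(W)$. Player $\wp$ wins $\mathrm{Wn}^\wp(G_{\mathsf R})$ and $\bar\wp$ wins the rest.

We write $G\xrightarrow{\mathsf L}G_{\mathsf L}$ and, when the second call is executed, $G\xrightarrow{\mathsf R}G_{\mathsf R}$. Some presentations execute that call whenever $W\ne\emptyset$. All our proofs apply to them as well.

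The next definition allows the three techniques to be interleaved in any order.

**Definition 3.1 (Solver).** For an integer $\ell\ge0$, an $\ell$-*solver* is a recursive procedure that treats each non-empty game $G$ by one of the following steps, chosen arbitrarily among those that apply.

1. *Memoization.* If an earlier call solved $G$, return its result.
2. *SCC decomposition.* If $G$ is not strongly connected, recursively solve an SCC with no outgoing moves, remove the attractors of its two winning regions, and recursively solve the rest.
3. *Dominion decomposition.* If $D$ is an $\ell$-bounded $\wp$-dominion of $G$, remove $\mathrm{atr}^\wp(D)$ and recursively solve the rest.
4. *Expansion.* Expand $G$, using the solver itself for the recursive calls.

The solver is *thorough* if it never expands a game that has a dominion with at most $\ell$ positions.

We measure a solver by its expansions. The two decomposition steps recurse on disjoint proper subsets, so the total number of calls is at most $O(n)$ times one plus the number of expansions. Worst cases range over games with at most $n$ positions.

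All our lower bounds rest on the following observation.

**Lemma 3.1.** *Let $G_0\to G_1\to\dots\to G_m$ be non-empty games linked by arrows $\mathsf L$ or $\mathsf R$. Suppose that no decomposition step used by a solver applies to any of them. Then the solver, started on $G_0$, expands them all.*

*Proof.* The first call on $G_i$ can use neither memoization nor decomposition, so it expands $G_i$. If $i<m$, this produces a call on $G_{i+1}$. The claim follows by induction. ∎

The upper bound that we shall match is essentially the recurrence of [11, 14]. We prove it in order to cover SCC decomposition too.

**Lemma 3.2.** *On a game with at most $n$ positions and at most $d$ distinct priorities, a thorough $\ell$-solver performs at most $\binom{q+d}{d}-1$ expansions, where $q=\lfloor n/(\ell+1)\rfloor$.*

*Proof.* Let $f(q,d)=\binom{q+d}{d}-1$. This function is non-decreasing in both arguments. For fixed $d$, it is a polynomial in $q$ with non-negative coefficients and no constant term, so $f(q_1,d)+f(q_2,d)\le f(q_1+q_2,d)$.

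We use induction on the number of positions. Memoization costs no expansion, and the two decomposition steps are covered by the properties just stated. Suppose that $G$ is expanded. It has a dominion, so thoroughness gives $q\ge1$. The left subgame has at most $d-1$ priorities. If the right call is executed, then $W\neq\emptyset$. Player $\wp$ has no move out of $G_{\mathsf L}$, so $W$ is a dominion of $G$, and hence $|W|\ge\ell+1$. The number of expansions is therefore at most
$$1+f(q,d-1)+f(q-1,d)=f(q,d).\qquad∎$$

## 4 Memoization Resilient Games

Our games are built from cycles of a fixed shape. Their length will later be used to hide them from the dominion search.

**Definition 4.1 (Ring).** A *ring* of length $\lambda\ge1$ for player $\wp$ is a cycle $v_0\to v_1\to\dots\to v_{\lambda-1}\to v_0$ in which the *gate* $v_0$ has a priority $p\ge1$ of parity $\wp$, and the *inner* positions $v_1,\dots,v_{\lambda-1}$ have priority $p-1$. Its moves are *ring moves*, and $v_{\lambda-1}$ is its *last* position.

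A game of the core family has a hub, won by player $1$, and $k$ blocks. Block $i$ contains a ring $R_i$ for player $0$, from which player $1$ can escape to the hub through a position $\beta_i$. Once $\beta_i$ is removed, the ring is a dominion. It then triggers a right call at each of $r$ positions $\alpha_{i,r},\dots,\alpha_{i,1}$ of odd priority. Markers of low priority record which of these calls was taken.

**Definition 4.2 (Core Family).** For $k,r,\lambda\ge1$, the game $\mathcal C(k,r,\lambda)$ contains a ring $H$ of length $\lambda$, the *hub*. Its gate $\eta$ has priority $1$, and all its positions belong to player $1$. For each $i\in[1,k]$, with $p_i=2(r+1)i$, the game also contains:

- a ring $R_i$ of length $\lambda$, whose gate $\gamma_i$ has priority $p_i$;
- positions $\alpha_{i,s}$ of priority $p_i+2s-1$, for $s\in[1,r]$;
- a position $\beta_i$ of priority $p_i+2r$;
- *markers* $\mu_{i,s}$ of priority $2$, for $s\in[1,r]$.

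The gates $\gamma_i$ belong to player $1$, and all other positions outside $H$ to player $0$. Besides the ring moves, the moves are
$$\mu_{i,s}\to\alpha_{i,s}\to\gamma_i\to\beta_i\to\eta,\qquad \mu_{i,s}\to\eta,\qquad \eta\to\mu_{i,s},\qquad \eta\to\gamma_i,$$
and, if $\lambda\ge2$, a move from the last position of each $R_i$ to $\eta$.

The game has $\lambda+k(\lambda+2r+1)$ positions, linearly many moves, and at most $3+k(r+3)$ distinct priorities.

Let $B_i=R_i\cup\{\beta_i,\alpha_{i,1},\dots,\alpha_{i,r}\}$ and $M_{i,s}=\{\mu_{i,1},\dots,\mu_{i,s}\}$, with $M_{i,0}=\emptyset$. For any set $M$ of markers, define
$$
\begin{aligned}
Z(i,M)&=H\cup M\cup B_1\cup\dots\cup B_i, && i\in[0,k],\\
A(i,s,M)&=Z(i-1,M)\cup R_i\cup\{\alpha_{i,1},\dots,\alpha_{i,s}\}, && i\in[1,k],\ s\in[0,r].
\end{aligned}
$$
These sets are subgames. In particular, every marker keeps its move to $\eta$.

**Definition 4.3 (Induced Subgame Tree).** The *induced subgame tree* of $\mathcal C(k,r,\lambda)$ has as its root the whole game $Z(k,M^*)$, where $M^*$ is the set of all markers. Its edges are generated by the following rules, for $i\ge1$ and $s\ge1$:

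1. $Z(i,M)\xrightarrow{\mathsf L}A(i,r,M)$;
2. $A(i,s,M)\xrightarrow{\mathsf L}A(i,s-1,M)$;
3. $A(i,s,M)\xrightarrow{\mathsf R}Z(i-1,M\setminus M_{i,s})$;
4. $A(i,0,M)\xrightarrow{\mathsf L}Z(i-1,M)$.

To show that these edges are actual recursive calls, we first compute the winning regions involved.

**Lemma 4.1.** *For all $i\in[1,k]$, $s\in[0,r]$, and $M$, the winning region of player $0$ in $A(i,s,M)$ is*
$$U_s=R_i\cup\{\alpha_{i,1},\dots,\alpha_{i,s}\}\cup(M\cap M_{i,s}).$$

*Proof.* The only position of player $1$ in $U_s$ is $\gamma_i$. Since $\beta_i$ is absent, it has only its ring move. Let player $0$ follow the ring and move from each marker of $U_s$ to its $\alpha$. No compatible move leaves $U_s$, and the only compatible cycle there is $R_i$. Thus $U_s$ is a $0$-dominion.

On the complement, let player $1$ follow $H$ and move from $\gamma_j$ to $\beta_j$, for $j<i$. No compatible move enters $U_s$, because the $\alpha$ of a marker outside $U_s$ is either absent or in some $B_j$ with $j<i$. No compatible move leaves $H$. Outside $H$, every compatible move goes forward in the list
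$$\text{markers},\quad \alpha\text{'s},\quad \text{inner positions in ring order},\quad \gamma\text{'s},\quad \beta\text{'s},\quad H. \tag{1}$$
So $H$ is the only compatible cycle, and the complement is a $1$-dominion. ∎

**Lemma 4.2.** *For every set $M$ of markers, the four arrows of Definition 4.3 hold in the sense of Section 3.*

*Proof.* For Rule 1, the largest priority is even and occurs only at $\beta_i$. Its only predecessor is $\gamma_i$, which belongs to player $1$ and has a ring move. The $0$-attractor is therefore $\{\beta_i\}$.

For Rule 2, the largest priority is odd and occurs only at $\alpha_{i,s}$. Its only possible predecessor is $\mu_{i,s}$, which belongs to player $0$ and can move to $\eta$. The $1$-attractor is therefore $\{\alpha_{i,s}\}$.

For Rule 3, Rule 2 and Lemma 4.1 give $W=U_{s-1}$. Since $\alpha_{i,s}\in\mathrm{pre}^0(W)\setminus W$, the right call is executed. The $0$-attractor of $W$ gains $\alpha_{i,s}$ and, if present, $\mu_{i,s}$, so it contains $U_s$. The only other position with a move into $U_s$ is $\eta$, which belongs to player $1$ and has a ring move. Hence the attractor is $U_s$, whose complement is $Z(i-1,M\setminus M_{i,s})$.

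For Rule 4, the largest priority is even and occurs only at $\gamma_i$. The inner positions of $R_i$ belong to player $0$ and are attracted one after another. The only other position with a move into $R_i$ is $\eta$, which again is not attracted. ∎

**Lemma 4.3.** *The induced subgame tree has $(r+1)^k$ leaves, and they are pairwise distinct games. Every game in the tree that contains $\alpha_{i,s}$ also contains $\mu_{i,s}$.*

*Proof.* From $Z(i,M)$, the tree leads to the $r+1$ games $Z(i-1,M\setminus M_{i,s})$, with $s\in[0,r]$. The leaves are thus the games
$$Z\bigl(0,\ M^*\setminus(M_{1,s_1}\cup\dots\cup M_{k,s_k})\bigr),\qquad (s_1,\dots,s_k)\in[0,r]^k.$$
A leaf determines each $s_i$ as the number of missing markers of block $i$. Only Rule 3 removes markers, and it removes all remaining $\alpha$'s of the same block. ∎

**Theorem 4.1 (Exponential Worst Case).** *In the worst case, the Recursive algorithm with memoization is called on $\Omega(3^{n/6})$ distinct subgames. Without memoization, it makes $\Omega(4^{n/5})$ calls.*

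*Proof.* The game $\mathcal C(k,2,1)$ has $6k+1$ positions. By Lemmas 3.1, 4.2, and 4.3, it forces $3^k$ distinct expansions.

For the second claim, take the subgame $Z(k,\emptyset)$ of $\mathcal C(k,3,1)$, which has $5k+1$ positions. By Lemma 4.2, each call on $Z(i,\emptyset)$ with $i\geq1$ leads to four separate calls on $Z(i-1,\emptyset)$. This gives at least $4^k$ calls. ∎

## 5 SCC-Decomposition Resilient Games

For $\lambda=1$, removing $\beta_i$ leaves $\gamma_i$ with only a self-loop, which SCC decomposition detects. For $\lambda\ge2$, the ring has an exit to the hub. That exit belongs to player $0$, so the ring is still a dominion but is no longer a separate component.

**Lemma 5.1.** *If $\lambda\ge2$, every game in the induced subgame tree of $\mathcal C(k,r,\lambda)$ is strongly connected.*

*Proof.* Such a game contains $H$. It contains all of $R_i$ whenever it meets $B_i$.

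From $\eta$ one reaches the rest of $H$, every marker, and every gate. From $\gamma_i$ one reaches the rest of $R_i$ and, if present, $\beta_i$. Each $\alpha_{i,s}$ in the game is reached from its marker, which is present by Lemma 4.3.

Conversely, the positions of $H$ reach $\eta$ along the ring, and markers and $\beta$'s move there directly. Each position of $R_i$ reaches $\eta$ through the last position of that ring, and each $\alpha_{i,s}$ moves into $R_i$. ∎

**Theorem 5.1 (SCC-Decomposition Worst Case).** *In the worst case, the Recursive algorithm with memoization and SCC decomposition is called on $\Omega(3^{n/7})$ distinct subgames.*

*Proof.* The game $\mathcal C(k,2,2)$ has $7k+2$ positions. By Lemma 5.1, SCC decomposition applies to no game in its induced subgame tree. Lemmas 3.1, 4.2, and 4.3 give $3^k$ distinct expansions. ∎

A game has at most $2^n$ subgames, so this worst case is $2^{\Theta(n)}$. Since $3^{1/7}>2^{1/6}$, the bound also exceeds the one proved in [1] for memoization alone.

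## 6 Dominion-Decomposition Resilient Games

We now lengthen the rings. The following criterion excludes both kinds of bounded dominion, for both players.

**Lemma 6.1.** *Suppose that each player $\wp$ has a strategy $\tau_\wp$ in $G$ such that every compatible cycle won by $\bar\wp$ is a ring of length at least $\ell+2$. Then $G$ has no $\ell$-bounded dominion.*

*Proof.* Let $D$ be a $\bar\wp$-dominion with any witness $\sigma$. Following $\sigma$ and $\tau_\wp$ from a position of $D$, we stay in $D$ and close a cycle compatible with both strategies. This cycle is won by $\bar\wp$, so it is a ring for $\bar\wp$ of some length $\lambda\ge\ell+2$. In particular, $|D|>\ell$.

Let $p$ be the priority of its gate, and let $m$ be a progress measure for $\sigma$. Every move $(v,w)$ of the ring satisfies $m(v)\ge_p m(w)$, so the entries of index at least $p$ are constant around the ring. Each of the $\lambda-1$ consecutive moves that start at an inner position must therefore decrease the entry of index $p-1$. Hence some entry is at least $\lambda-1>\ell$. ∎

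**Lemma 6.2.** *No game in the induced subgame tree of $\mathcal C(k,r,\ell+2)$ has an $\ell$-bounded dominion.*

*Proof.* Let $\tau_1$ follow $H$. At $\gamma_i$, let it move to $\beta_i$ if that position is present, and along the ring otherwise. No compatible move leaves $H$. Outside $H$, all compatible moves go forward in list (1), except ring moves at gates. So every compatible cycle is $H$ or some $R_i$.

Let $\tau_0$ follow the rings and move from every marker to $\eta$. No compatible move enters an $\alpha$, and a compatible cycle through an inner position of $H$ or $R_i$ is that ring. The remaining compatible cycles have the form $\eta\to\mu_{i,s}\to\eta$ or $\eta\to\gamma_i\to\beta_i\to\eta$, and are won by player $0$. So $H$ is the only compatible cycle won by player $1$.

Lemma 6.1 now applies. ∎

A block has about $\ell+2r$ positions and multiplies the number of subgames by $r+1$. Taking $r$ slightly below $\ell$ matches Lemma 3.2, including the leading constant of the exponent.

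**Theorem 6.1 (Dominion-Decomposition Worst Case).** *Let $\ell\ge0$ and $k,r\ge1$. Every $\ell$-solver expands at least $(r+1)^k$ distinct subgames of $\mathcal C(k,r,\ell+2)$.*

*If $\ell=\ell(n)$ satisfies $\ell\to\infty$ and $\ell=o(n)$, then every $\ell$-solver expands at least $2^{(1-o(1))(n/\ell)\log\ell}$ distinct subgames in the worst case. A thorough one performs at most $2^{(1+o(1))(n/\ell)\log\ell}$ expansions.*

*Proof.* By Lemmas 5.1 and 6.2, no decomposition step applies to a game in the induced subgame tree. The first claim follows from Lemmas 3.1, 4.2, and 4.3.

For the asymptotic lower bound, take
$$r=\left\lceil\frac{\ell}{\log\ell}\right\rceil,\qquad k=\left\lfloor\frac{n-\ell-2}{\ell+2r+3}\right\rfloor.$$
The game has at most $n$ positions. Moreover, $k=(1-o(1))\,n/\ell$ and $\log(r+1)=(1-o(1))\log\ell$.

For the upper bound, apply Lemma 3.2 with $d=n$. Since $q=(1-o(1))\,n/\ell$, we get
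$$\log\binom{q+n}{q}\le q\log\bigl(e(1+n/q)\bigr)=(1+o(1))\,\frac n\ell\log\ell.\qquad∎$$

A procedure whose threshold varies from call to call is an $\ell$-solver for the largest threshold it uses. The algorithm of [11] is therefore an $\ell$-solver with $\ell=\Theta(\sqrt n)$, and its $n^{O(\sqrt n)}$ time bound is attained by the recursion alone.

**Corollary 6.1.** *In the worst case, the Dominion Decomposition algorithm is called on $n^{\Omega(\sqrt n)}$ distinct subgames, even when combined with memoization and SCC decomposition.*

## 7 Resilient Games with Few Priorities

The core family spends a new priority on each right call. Our second family obtains $t$ branches from a single priority, and does so for both parities. It is arranged along one path, the *chain*. Each level of the chain carries $t$ rings, and the removal of one ring turns the next into a dominion of the left subgame.

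**Definition 7.1 (Chain Family).** For $k,\lambda\ge2$ and $t\ge1$, the game $\mathcal F(k,t,\lambda)$ has two *hubs* $\eta_0$ and $\eta_1$ of priority $0$, where $\eta_\wp$ belongs to $\wp$. Each *level* $i\in[1,k]$, with $\wp_i=i\bmod2$, contains:

- positions $\alpha_{i,j}$ of priority $i+2$, owned by $\wp_i$, for $j\in[1,t]$;
- rings $R_{i,j}$ of length $\lambda$, for $j\in[1,t]$, whose gate $\gamma_{i,j}$ has priority $i+1$ and belongs to $\wp_i$, and whose inner positions belong to $\bar\wp_i$;
- markers $\mu_{i,j}$ of priority $1+\wp_i$, owned by $\bar\wp_i$, for $j\in[1,t-1]$.

Besides the ring moves, there are three kinds of move.

1. *Chain moves* are $\eta_0\to\eta_1\to\alpha_{1,t}$ and, whenever both endpoints are defined,
$$\alpha_{i,j}\to\gamma_{i,j},\qquad\gamma_{i,j+1}\to\mu_{i,j},\qquad\mu_{i,j}\to\alpha_{i,j},\qquad\gamma_{i,1}\to\alpha_{i+1,t}.$$
2. *Return moves* lead to $\eta_0$ from every marker and from the last position of every ring.
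3. *Entry moves* lead from $\eta_{\wp_i}$ to every gate and every marker of level $i$.

The chain moves form a simple path from $\eta_0$ to $\gamma_{k,1}$. The game has $2-k+kt(\lambda+2)\le kt(\lambda+2)$ positions, linearly many moves, and $k+3$ distinct priorities.

**Definition 7.2 (Admissible Subgame).** Let $i\in[1,k]$ and $j\in[1,t]$. Let $X$ be a possibly empty union of rings of level $i+1$, with $X=\emptyset$ if $i=k$. Let $M$ be a set of markers that contains all those below level $i$, and whose markers of level $i$ are exactly $\mu_{i,j},\dots,\mu_{i,t-1}$.

The *admissible subgame* $S(i,j,M,X)$ consists of the hubs, $M$, $X$, and all $\alpha_{h,g}$ and $R_{h,g}$ such that either $h<i$, or $h=i$ and $g\ge j$.

In an admissible subgame, let $\tau_\wp$ be the $\wp$-strategy that takes the chain move wherever one is available. Elsewhere, it takes the ring move at a ring position and the return move at a marker. Both hubs always have their chain move, so $\tau_\wp$ never selects an entry move.

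**Lemma 7.1.** *In an admissible subgame, every cycle compatible with $\tau_\wp$ and won by $\bar\wp$ is a ring $R_{h,g}$ whose gate belongs to $\wp$ and has no chain move in the subgame.*

*Proof.* Let $K$ be such a cycle in $S(i,j,M,X)$. If $K=R_{h,g}$, then $h+1$ has parity $\bar\wp$, so the gate belongs to $\wp_h=\wp$. Since $\tau_\wp$ selects its ring move, no chain move is available there.

Assume, for a contradiction, that $K$ is none of the rings $R_{h,g}$. We first show:

$(*)$ if $K$ contains a gate $\gamma_{h,g}$ with $\wp_h=\wp$, then it contains $\alpha_{h,g}$.

The possible predecessors of this gate are $\alpha_{h,g}$, the hub $\eta_\wp$, and the last position of $R_{h,g}$. The move from $\eta_\wp$ is not compatible. If $K$ used the move from the last position, tracing it backwards would give $K=R_{h,g}$. This proves $(*)$.

Now let $v$ have the largest priority on $K$. This priority has parity $\bar\wp$. We exclude each type of position.

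- *A hub.* The cycle contains a position other than the hubs, and all those have positive priority.
- *An inner position.* The cycle also contains the gate of that ring, which has larger priority.
- *A gate $\gamma_{h,g}$.* Here $\wp_h=\wp$. By $(*)$, the cycle contains $\alpha_{h,g}$, which has larger priority.
- *A marker $\mu_{h,g}$.* Again $\wp_h=\wp$, so the predecessor of $v$ on $K$ is not $\eta_\wp$ and must be $\gamma_{h,g+1}$. By $(*)$, the cycle contains $\alpha_{h,g+1}$, of priority at least $3>\mathrm{pr}(v)$.
- *A position $\alpha_{h,g}$.* Here $\wp_h=\bar\wp$ and $h\le i$. The markers and inner positions of level $h$ belong to $\wp$. Each such marker in the subgame has its $\alpha$ in the subgame, so $\tau_\wp$ takes its chain move. The inner positions follow their rings, so $K$ takes no ring move at a gate of level $h$, as otherwise it would be that ring. From $v$ onwards, $K$ thus follows the chain for as long as it stays in level $h$. The chain is acyclic, so $K$ reaches $\alpha_{h+1,t}$, which has larger priority. ∎

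**Lemma 7.2.** *Every admissible subgame of $\mathcal F(k,t,\ell+2)$ is strongly connected and has no $\ell$-bounded dominion.*

*Proof.* The second claim follows from Lemmas 6.1 and 7.1.

From $\eta_0$ one reaches $\eta_1$, and hence all markers and rings by entry moves. A position $\alpha_{h,g}$ of the subgame has as its chain predecessor $\mu_{h,g}$ if $g<t$, the gate $\gamma_{h-1,1}$ if $g=t$ and $h>1$, and $\eta_1$ otherwise. In each case the predecessor is in the subgame.

Conversely, markers and rings reach $\eta_0$ by return moves, each $\alpha$ moves into a ring, and $\eta_1$ moves to $\alpha_{1,t}$. ∎

**Lemma 7.3.** *Let $G=S(i,j,M,X)$ be admissible, with $i\ge2$. Then:*

1. $G\xrightarrow{\mathsf L}S(i-1,\,1,\,M,\,R_{i,j}\cup\dots\cup R_{i,t})$;
2. $G\xrightarrow{\mathsf R}S(i,\,j+1,\,M\setminus\{\mu_{i,j}\},\,X)$, *if $j<t$.*

*Proof.* Write $\wp=\wp_i$. The largest priority of $G$ is $i+2$. It occurs at $\alpha_{i,j},\dots,\alpha_{i,t}$ and at the gates in $X$. The inner positions in $X$ belong to $\wp$, so the $\wp$-attractor contains $U=X\cup\{\alpha_{i,j},\dots,\alpha_{i,t}\}$.

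Outside $U$, only the markers of level $i$, the gate $\gamma_{i-1,1}$, and the hub $\eta_{\bar\wp}$ can have a move into $U$. They all belong to $\bar\wp$, and they avoid $U$ by a return move, a ring move, and a chain move, respectively. For the hub we use $i\ge2$. So the attractor is $U$, which proves Item 1.

Next we show that $\mathrm{Wn}^{\bar\wp}(G_{\mathsf L})=R_{i,j}$. The gate $\gamma_{i,j}$ has no chain move in $G_{\mathsf L}$, since its chain successor, if defined, is $\mu_{i,j-1}$ or $\alpha_{i+1,t}$, and neither is present. Hence $R_{i,j}$ is a $\bar\wp$-dominion of $G_{\mathsf L}$.

Every other gate of $\wp$ in $G_{\mathsf L}$ has its chain move. For $\gamma_{i,g}$ with $g>j$, this holds because $\mu_{i,g-1}\in M$. The remaining gates of $\wp$ lie in levels up to $i-2$, and all levels up to $i-1$ are complete. By Lemma 7.1, $R_{i,j}$ is the only cycle of $G_{\mathsf L}$ compatible with $\tau_\wp$ and won by $\bar\wp$. No compatible move enters it from outside, since $\alpha_{i,j}$ is absent and $\tau_\wp$ selects no entry move. Its complement is therefore a $\wp$-dominion, as required.

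Finally, let $j<t$. In $G$, the $\bar\wp$-attractor of $R_{i,j}$ gains $\alpha_{i,j}$ in one step, so the right call is executed. It then gains $\mu_{i,j}$. The only other positions with a move into $R_{i,j}\cup\{\alpha_{i,j},\mu_{i,j}\}$ are $\gamma_{i,j+1}$ and $\eta_\wp$. Both belong to $\wp$, and they avoid this set by a ring move and a chain move, respectively. This proves Item 2. ∎

**Theorem 7.1 (Few-Priority Worst Case).** *Let $d\ge5$, $\ell\ge0$, and $n\ge(d-3)(\ell+4)$. There is a game with at most $n$ positions and $d$ priorities on which every $\ell$-solver expands at least*
$$\left\lfloor\frac{n}{(d-3)(\ell+4)}\right\rfloor^{d-4}$$
*distinct subgames. More generally, every $\ell$-solver expands at least $t^{k-1}$ distinct subgames of $\mathcal F(k,t,\ell+2)$.*

*Proof.* The whole game is $S(k,1,M^*,\emptyset)$, where $M^*$ is the set of all markers. Choose $j_k,\dots,j_2\in[1,t]$. For $i=k,\dots,2$, follow $j_i-1$ right arrows and then one left arrow, as Lemma 7.3 allows.

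The resulting game lacks exactly $j_i-1$ markers of level $i$, so the $t^{k-1}$ choices give distinct games. All games along these paths are admissible. By Lemmas 7.2 and 3.1, they are all expanded. For the first claim, take $k=d-3$ and $t=\lfloor n/(k(\ell+4))\rfloor$. ∎

For fixed $d\ge5$, the worst case of a thorough $\ell$-solver thus lies between $\Omega(q^{d-4})$ and $O(q^d)$. Taking $\ell=0$ and $\ell=\Theta(n^{2/3})$ gives the following two instances. The second includes the Big Step threshold $\sqrt[3]{dn^2}$ discussed in [1].

**Corollary 7.1.** *Fix $d\ge5$. On games with $d$ priorities, the Recursive algorithm with memoization and SCC decomposition is called on $\Omega(n^{d-4})$ distinct subgames in the worst case. If it also removes dominions found by progress measures with entries $O(n^{2/3})$, the number is still $\Omega(n^{(d-4)/3})$.*

Priority compression is not among the steps of Definition 3.1. It would merge the priorities of $\alpha_{i,1},\dots,\alpha_{i,r}$ in the core family, and we do not claim the bounds derived from that family in its presence. It has no effect on an admissible subgame, whose priorities form an interval starting at $0$. So Theorem 7.1 survives compression. In particular, $\mathcal F(k,2,2)$ gives $\Omega(2^{n/7})$ distinct calls under memoization, SCC decomposition, and compression together.

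The two families together match Lemma 3.2 in all three parameters, up to a constant factor in the exponent.

**Theorem 7.2 (Worst Case of Optimal Order).** *Let $\ell\ge0$, $16\le d\le n$, and $q=\lfloor n/(\ell+1)\rfloor\ge16$. There is a game with at most $n$ positions, $O(n)$ moves, and at most $d$ distinct priorities on which every $\ell$-solver expands at least $\binom{q+d}{d}^{1/192}$ distinct subgames. Hence the worst-case number of expansions of every thorough $\ell$-solver is*
$$\binom{q+d}{d}^{\Theta(1)},$$
*with absolute constants.*

*Proof.* The upper bound is Lemma 3.2. Let $a=\min\{q,d\}$ and $b=\max\{q,d\}$. Then
$$\log\binom{q+d}{d}\le a\log\bigl(e(1+b/a)\bigr)\le3a\log(1+b/a).$$
It therefore suffices to force $N$ distinct expansions with $\log N\ge\frac{a}{64}\log(1+b/a)$.

If $d\ge q$, take $\mathcal C(k,r,\ell+2)$ with $k=\lfloor q/10\rfloor$ and $r=\lceil d/q\rceil\le2d/q$. Since $\ell+1\le n/q$, its number of positions is
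$$(\ell+2)+k(\ell+3)+2kr\le\frac{2n}{q}+\frac{3n}{10}+\frac{4d}{10}\le n.$$
It has at most $3+k(r+3)\le3+d/2\le d$ priorities. Theorem 6.1 gives
$$\log N\ge k\log(r+1)\ge\frac q{20}\log(1+d/q).$$

If $d<q$, take $\mathcal F(k,t,\ell+2)$ with $k=\lfloor d/8\rfloor\ge2$ and $t=\lfloor2q/d\rfloor$. It has at most $kt(\ell+4)\le q(\ell+1)\le n$ positions and $k+3\le d$ priorities. We have $k-1\ge k/2\ge d/32$. Also, $t\ge\max\{2,q/d\}$, so $t^2\ge1+q/d$. Theorem 7.1 gives
$$\log N\ge(k-1)\log t\ge\frac d{64}\log(1+q/d).\qquad∎$$
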